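# Reducing the Oracle Complexity of Nonsmooth Finite Sums by Reusing Past Tangents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical risk minimization with a convex loss asks for the minimum of an average of $n$ convex functions in $d$ dimensions. For smooth functions, variance reduction exploits the sum optimally. For Lipschitz functions accessed through values and subgradients, the best known bound for accuracy $\epsilon$ is $O(\min\{\epsilon^{-2},nd\log(1/\epsilon)\})$ queries, from stochastic subgradient descent and cutting planes. We show that both methods are polynomially suboptimal when $n$ is large compared with $d$. We give randomized algorithms that use $\tilde O(n+\sqrt d/\epsilon)$ and $\tilde O(n\sqrt d+\mathrm{poly}(d))$ queries. For $d\le n$, we prove a lower bound of $\tilde\Omega(\min\{\epsilon^{-2},\,n+(nd)^{1/3}\epsilon^{-2/3},\,n\sqrt d\})$ against all randomized algorithms. Consequently, the complexity of high-accuracy minimization is $\tilde\Theta(n\sqrt d)$ once $n$ exceeds a fixed polynomial in $d$, and the best accuracy attainable with a nearly linear number of queries is $\tilde\Theta(\sqrt d/n)$.

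## 1 Introduction

Many learning algorithms minimize an average $F=\frac1n\sum_i f_i$ of convex losses, one for each example. Their cost is commonly measured by the number of times that a single loss and its gradient are evaluated. For smooth losses this cost is well understood. Variance reduction [14, 19] reuses old gradients to lower the noise in new ones, and its accelerated form [2] matches the lower bounds up to logarithmic factors [28].

Much less is known when the losses are only Lipschitz. Stochastic subgradient descent needs $O(\epsilon^{-2})$ queries, and a cutting-plane method needs $O(d\log(1/\epsilon))$ passes over the data [23]. When $d$ is of order $\epsilon^{-2}$ or more, the first bound is optimal even for $n=1$. This says little about problems with many more examples than parameters. The known improvements use additional structure: a proximal oracle [28], losses that depend on few coordinates [9], sums of norms [13], or explicit linear constraints [18]. To our knowledge, it has remained open whether black-box subgradients allow any polynomial improvement on the two classical methods. In particular, it was not known whether high accuracy requires order $d$ passes.

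The difficulty is that subgradients at nearby points can be far apart, so an old subgradient need not predict a new one. However, an old tangent is always a lower bound. If the stored tangents certify that the current point is nearly optimal, then the differences between the losses and these tangents are nonnegative and small on average at every good point. This property can take the place of smoothness.

We use it to obtain two algorithms. The first reaches accuracy $\epsilon$ with $\tilde O(n+\sqrt d/\epsilon)$ queries. The second follows an interior-point path and reaches high accuracy in $\tilde O(\sqrt d)$ passes, plus a number of queries that is polynomial in $d$. We then prove a lower bound showing that $\sqrt d$ passes are necessary for high accuracy, and that $\sqrt d/n$ is the limit of what polylogarithmically many passes can achieve. For large $n$, the bounds match up to logarithmic factors except when $d^{-1/4}<n\epsilon<d^{1/2}$, where a gap of at most $d^{1/6}$ remains.

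## 2 Preliminaries

Let $B$ be the closed Euclidean unit ball in $\mathbb R^d$, and let $f_1,\dots,f_n\colon\mathbb R^d\to\mathbb R$ be convex and 1-Lipschitz. Other radii and Lipschitz constants follow by rescaling $\epsilon$. Write $F=\frac1n\sum_i f_i$ and $F^*=\min_B F$.

A *query* $(i,y)$, with $y\in\mathbb R^d$, returns $f_i(y)$ and a subgradient $g_i(y)$ selected by an arbitrary fixed rule. Equivalently, it returns the *tangent*
$$\tau_{i,y}(x)=f_i(y)+\langle g_i(y),x-y\rangle .$$
A *pass* is $n$ queries. For $0<\epsilon\le\frac12$, let $\mathcal C(n,d,\epsilon)$ be the least number of queries with which a randomized algorithm can return, on every instance, a point $x\in B$ that satisfies $F(x)-F^*\le\epsilon$ with probability at least $2/3$. Computation between queries is free.

We put $\Lambda=\log(10nd/\epsilon)$, and tildes hide powers of $\Lambda$. The letters $c$ and $C$ denote positive absolute constants. An event holds *with high probability* if it fails with probability at most $e^{-C\Lambda}$, where $C$ can be made as large as needed by adjusting the other constants.

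### 2.1 Certificates

A *certificate* is a tuple $\ell=(\ell_1,\dots,\ell_n)$ in which $\ell_i$ is a convex combination of tangents of $f_i$ at points of $B$. Each $\ell_i$ is affine and 1-Lipschitz. It satisfies $\ell_i\le f_i$ everywhere and $f_i-\ell_i\le4$ on $B$. We denote the average of a certificate by the corresponding capital letter, so $L=\frac1n\sum_i\ell_i$. For $x\in B$, define
$$\operatorname{val}(\ell)=\min_B L,\qquad \operatorname{gap}(x,\ell)=F(x)-\operatorname{val}(\ell).$$
The gap is an upper bound on $F(x)-F^*$, and it splits into nonnegative terms:
$$\operatorname{gap}(x,\ell)=\big(L(x)-\operatorname{val}(\ell)\big)+\frac1n\sum_{i=1}^n\big(f_i(x)-\ell_i(x)\big).\tag{1}$$
Both of our algorithms start from $x=0$ and the tangents at $0$, a pair with gap at most 1. They then reduce the gap geometrically.

### 2.2 Existing Algorithms

The following methods are the closest points of comparison.

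**Stochastic subgradient descent [23]: $O(\epsilon^{-2})$ queries.**
The cost does not depend on $n$ or $d$, but $K$ passes guarantee only accuracy $O(1/\sqrt{nK})$.

**Cutting planes [23]: $O(nd\log(1/\epsilon))$ queries.**
Each cut costs one pass. For $n=1$, the number of cuts is optimal at high accuracy.

**Decomposable minimization [9]: $\tilde O(\sum_i d_i)$ queries.**
Here $f_i$ depends on $d_i$ known coordinates. For dense losses the bound is again $\tilde O(nd)$.

**Clarkson's algorithm [8]: $O(nd)$ violation tests.**
This method solves linear programs, and related constrained problems, through small random subproblems. It still scans all constraints order $d$ times.

**Proximal variance reduction [28]: $\tilde O(n+\sqrt n/\epsilon)$ proximal calls.**
Each call solves an optimization problem involving one $f_i$, so this oracle is stronger than ours.

### 2.3 Log-Concave Measures

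For a log-concave probability density $\mu$ with mean $z$ and covariance $\Sigma$, write $\|v\|_\mu=\|\Sigma^{-1/2}v\|$ and $\|\theta\|_\mu^*=\|\Sigma^{1/2}\theta\|$. We use four known facts. In the last two, $\mu\propto e^{-A}\mathbf 1_W$ for an affine function $A$ and a convex body $W\subseteq B$.

**(F1) Depth [12, 21].** A halfspace containing $z$ has mass at least $1/e$. A log-concave density on $\mathbb R$ with unit variance is bounded by 1. Hence a halfspace containing a point $y$ with $\|y-z\|_\mu\le\frac1{10}$ has mass at least $\frac14$.

**(F2) Tails [21].** If $\|\theta\|^*_\mu=1$ and $X\sim\mu$, then $\mathbb E\exp(|\langle\theta,X-z\rangle|/C)\le2$.

**(F3) Energy [11, 15].** We have $\operatorname{Var}_\mu(A)\le d$ and $\mathbb E_\mu A\le\min_W A+d$.

**(F4) Sampling [20, 21].** Suppose that $W$ contains a known ball of radius $r$ and that $\|\nabla A\|\le R$. A point whose law is within total variation distance $\delta$ of $\mu$ can be drawn with $\big(d\log\frac{3+R}{r\delta}\big)^{O(1)}$ tests of membership in $W$.

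## 3 Analysis

We treat moderate accuracy, high accuracy and the lower bound in turn. The lemmas are proved in Appendix A.

### 3.1 Moderate Accuracy

By (1), a certificate turns $F$ into an average of nonnegative functions with a small minimum. Such functions can be minimized online to within a constant factor.

**Lemma 1.** *Let $T\ge2$. There is a deterministic rule for choosing $x_t\in B$ from $\psi_1,\dots,\psi_{t-1}$ such that, for all convex 3-Lipschitz functions $\psi_t\colon B\to[0,6]$,*
$$\sum_{t=1}^T\psi_t(x_t)\le2\min_{x\in B}\sum_{t=1}^T\psi_t(x)+6\sqrt{2d\log T}+6 .$$

We claim no novelty for this lemma. Its rule is a Gaussian version of the functional Steiner point [6, 25], and small-loss regret in online convex optimization is studied by Sakaue [24]. The next proof shows that a constant-factor guarantee suffices, because each run either finds a better point or finds a better certificate.

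**Theorem 1.** $\ \mathcal C(n,d,\epsilon)=O\big(n\Lambda^2+\sqrt d\,\Lambda^{3/2}/\epsilon\big)$.

*Proof.* An epoch starts from a pair $(x_0,\ell)$. Put $v=\operatorname{val}(\ell)$. For $t=1,\dots,T$, choose $x_t$ by Lemma 1, draw a fresh uniform index $i_t$, query $(i_t,x_t)$, and set
$$\psi_t=L-v+(\tau_{i_t,x_t}-\ell_{i_t})_+ .$$
This function satisfies the hypotheses of the lemma. Since $\tau_{i_t,x_t}(x_t)=f_{i_t}(x_t)\ge\ell_{i_t}(x_t)$, the conditional mean of $\psi_t(x_t)$ is $F(x_t)-v$.

Let $m_i$ be the maximum of $\ell_i$ and the tangents of $f_i$ obtained during the epoch. Let $v'=\min_B\frac1n\sum_i m_i$, so that $v'\ge v$. By the minimax theorem, there is a certificate $\ell'$ with value $v'$ in which each $\ell'_i$ is a convex combination of the pieces of $m_i$.

By a Chernoff bound, no index is drawn more than $2T/n$ times, except with probability $ne^{-T/(3n)}$. When this holds, we have on $B$
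$$\sum_t\psi_t\le T(L-v)+\frac{2T}n\sum_i(m_i-\ell_i)\le2T\Big(\frac1n\sum_i m_i-v\Big),$$
so $\min_B\sum_t\psi_t\le2T(v'-v)$. Otherwise this minimum is at most $6T$. For $\bar x=\frac1T\sum_t x_t$, convexity and Lemma 1 give
$$\mathbb EF(\bar x)-v\le4\,\mathbb E[v'-v]+\eta,\qquad \eta=\frac{6\sqrt{2d\log T}+6}T+12ne^{-T/(3n)} .$$

Use $O(n)$ further queries to select the better point $x'$ among $x_0$ and $\bar x$. Then $F(x')\le\frac34F(x_0)+\frac14F(\bar x)$, and therefore
$$\mathbb E\operatorname{gap}(x',\ell')=\mathbb E[F(x')-v]-\mathbb E[v'-v]\le\tfrac34\operatorname{gap}(x_0,\ell)+\tfrac14\eta .$$
After $J$ epochs the expected gap is at most $(3/4)^J+\eta$. This is at most $\epsilon/3$ for $T=\lceil C(n\Lambda+\sqrt{d\Lambda}/\epsilon)\rceil$ and $J=O(\Lambda)$. Markov's inequality completes the proof. ∎

### 3.2 High Accuracy

We now remove the polynomial dependence on $1/\epsilon$. A small random subset of the losses defines a convex body $W$, at each point of which almost all losses are close to their stored lower bounds. Evaluating every loss at $O(\Lambda)$ random points then identifies the exceptions throughout an ellipsoid. Inside that ellipsoid, a tangent of $F$ can be estimated with $O(n/d)$ queries. A sequence of $\tilde O(\sqrt d)$ such ellipsoids leads to the minimum.

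Three lemmas are needed. The first constructs $W$, in the manner of Clarkson [8].

**Lemma 2.** *Let $h_1,\dots,h_n$ be nonnegative and 2-Lipschitz on $B$. Let $\epsilon\le\gamma\le1$, $Q\ge1$ and $n\ge CQd^2\Lambda^2$, and put $a=16\gamma Qd\Lambda$. Form $S$ by including each index independently with probability $1/Q$. With high probability, $|S|\le2n/Q$, and every $x\in B$ with $\sum_{i\in S}h_i(x)\le4n\gamma$ satisfies*
$$\big|\{i:h_i(x)>a\}\big|\le\frac n{d\Lambda}.$$

The second is the center-of-gravity method with an accuracy certificate, in the sense of [22]. Its responses do not have to come from a single function.

**Lemma 3.** *Let $E$ be a convex body and let $0<\zeta\le V$. Suppose that each chosen point $y_t\in E$ is answered by a continuous convex function $\varphi_t$ with $\max_E\varphi_t-\min_E\varphi_t\le V$. One can choose $O(d\log(2V/\zeta))$ points adaptively, and then a probability vector $\lambda$, so that*
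$$\min_E\sum_t\lambda_t\varphi_t\ge\min_t\varphi_t(y_t)-\zeta .$$

The third describes a small exponential tilt.

**Lemma 4.** *Let $\mu$ be log-concave with mean $z$ and covariance $\Sigma$. Let $\mu^+\propto e^{\langle\theta,\cdot\rangle}\mu$, where $\|\theta\|_\mu^*\le c$, and let $z^+$ be its mean. Then*
$$\|z^+-z-\Sigma\theta\|_\mu\le C(\|\theta\|^*_\mu)^2\qquad\text{and}\qquad\|\cdot\|_{\mu^+}\le2\|\cdot\|_\mu .$$

**Theorem 2.** $\ \mathcal C(n,d,\epsilon)\le O\big(n\sqrt d\,\Lambda^3\big)+(d\Lambda)^{O(1)}$.

*Proof.* We describe a *phase* that takes a pair $(x_0,\ell^0)$ with gap at most $\gamma\in[\epsilon,1]$ and returns a pair with gap at most $\gamma/2$. The algorithm runs $O(\Lambda)$ phases.

Fix a sufficiently small absolute constant $\rho>0$. To *inspect* a measure $\mu$ with mean $z$ and covariance $\Sigma$ means to draw $O(\Lambda)$ independent test points from it and to compute estimates satisfying
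$$\|\hat z-z\|_\mu\le\rho^2,\qquad(1-\rho)\Sigma\preceq\hat\Sigma\preceq(1+\rho)\Sigma.\tag{2}$$
By (F2) and entrywise concentration in isotropic coordinates, the empirical moments of $(d\Lambda)^{O(1)}$ samples satisfy (2) with high probability. Every measure that we inspect will satisfy the hypotheses of (F4) with $r=\epsilon/2$ and $R=24d/\epsilon$. There is therefore a number $Q=(d\Lambda)^{O(1)}$, which we take to be at least $d\Lambda$, that bounds the number of membership tests in one inspection. We couple the sampler's outputs with exact samples, and they agree with high probability.

We may assume that
$$n\ge CQ^2d^6\Lambda^3\tag{3}$$
for a large constant $C$. Otherwise, Lemma 3 applied to exact tangents of $F$ solves the problem with $O(nd\Lambda)=(d\Lambda)^{O(1)}$ queries.

The argument below uses $(d\Lambda)^{O(1)}$ events, each of which has high probability conditional on the past. By a union bound, they all hold with probability at least $2/3$, and we analyze that case. The algorithm stops if it exceeds its query budget.

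**Part 1: Restricting the domain.** Let $h_i=f_i-\ell_i^0$. Draw $S$ as in Lemma 2, and define
$$W=\Big\{x\in B:\sum_{i\in S}h_i(x)\le4n\gamma\Big\}.$$
By (1), the sum is at most $n\gamma$ at $x_0$. It is also convex and $2n$-Lipschitz. Thus $W$ is a convex body that contains $x_0$ and the ball of radius $\gamma/2$ around $(1-\gamma/2)x_0$. A membership test costs $|S|\le2n/Q$ queries, so an inspection costs $O(n)$ queries.

During the phase we maintain a triple $(\beta,x,\ell)$, where $\beta>0$, $x\in B$ and $\ell$ is a certificate. Its associated measure is $\mu\propto e^{-\beta L}\mathbf 1_W$, with mean $z$ and covariance $\Sigma$. Call the triple *$s$-centered* if
$$\|x-z\|_\mu\le s\qquad\text{and}\qquad\beta\big(F(x)-L(x)\big)\le s^2 .$$
Start with $\beta=\rho^2/4$, $\ell=\ell^0$ and $x=\hat z$. This triple is $\rho$-centered because $F-L\le4$ on $B$. Repeat Parts 2–4 until $\beta\ge12d/\gamma$. Throughout, we will have $\beta\le24d/\gamma$.

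**Part 2: Increasing $\beta$.** Given a $\rho$-centered triple, multiply $\beta$ by $1+\rho/\sqrt d$. Fact (F3) says that $\|\beta\nabla L\|_\mu^*\le\sqrt d$, so this tilts $\mu$ by a vector of dual norm at most $\rho$. By Lemma 4, the mean moves by at most $\rho+C\rho^2\le2\rho$ in the old norm, and the norm at most doubles. The quantity $\beta(F(x)-L(x))$ also at most doubles. The new triple is therefore $6\rho$-centered.

In Parts 3 and 4, the symbols $\beta,\mu,z,\Sigma$ refer to this new triple.

**Part 3: Estimating tangents in an ellipsoid.** Inspect $\mu$, and query every loss at every test point. This costs $O(n\Lambda)$ queries. Call $i$ *heavy* if $h_i>a$ at some test point, and *light* otherwise. The test points lie in $W$, so Lemma 2 shows that the set $H$ of heavy indices has size $O(n/d)$.

Put $|v|=\|\hat\Sigma^{-1/2}v\|$, and define
$$D=\{y:\|y-z\|_\mu\le\tfrac1{10}\},\qquad E=\{y:|y-\hat z|\le\tfrac1{40}\}.$$
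By (2), $D$ contains the dilation of $E$ by a factor of two about $\hat z$. Also $D\subseteq W$ by (F1), since a point outside $W$ lies in a halfspace of mass zero.

Suppose that $h_i(y)>a$ for some $y\in D$. By convexity, $h_i>a$ on a halfspace containing $y$. Each test point falls in this halfspace with probability at least $\frac14$. A union bound over $i$ shows that, with high probability,
$$0\le h_i\le a\ \text{ on }D\qquad\text{for every light }i .$$

For light $i$ and $y\in E$, consider the affine function $A_{i,y}=\tau_{i,y}-\ell^0_i$. It is nonnegative at $y$ and at most $a$ on $D$. If $w\in E$, then $y+\frac12(y-w)\in D$, so $\frac32A_{i,y}(y)-\frac12A_{i,y}(w)\le a$. Hence $-2a\le A_{i,y}\le a$ on $E$.

Now let $A_1,\dots,A_N$ be any independent random affine functions bounded in absolute value by $2a$ on $E$. In coordinates that make $E$ the unit ball, each of their $d+1$ coefficients is bounded by $2a$. Hoeffding's inequality gives, with high probability,
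$$\sup_E\Big|\sum_{j=1}^N(A_j-\mathbb EA_j)\Big|\le Ca\sqrt{Nd\Lambda}.\tag{4}$$

To estimate the tangent $T_y=\frac1n\sum_i\tau_{i,y}$ at a point $y\in E$, draw $N=\lceil n/d\rceil$ fresh uniform indices $i_j$ and set
$$\hat T_y=L^0+\frac1n\sum_{i\in H}(\tau_{i,y}-\ell_i^0)+\frac1N\sum_{j:\,i_j\notin H}(\tau_{i_j,y}-\ell^0_{i_j}).$$
This estimate is unbiased and 5-Lipschitz, and it costs $O(n/d)$ queries. Put $\zeta=\rho^4$. By (3) and (4), with high probability,
$$\beta\sup_E|\hat T_y-T_y|=O\big(Qd^3\Lambda^{3/2}/\sqrt n\big)\le\zeta.\tag{5}$$

**Part 4: Recentering.** Consider the local objective
$$\Phi(y)=\beta\big(F(y)-L(y)\big)+\tfrac12|y-\hat z|^2 .$$
Apply Lemma 3 on $E$ with the responses $\varphi_t(y)=\beta(\hat T_{y_t}(y)-L(y))+\frac12|y-\hat z|^2$ and with $V=12\beta+1$. This takes $O(d\Lambda)$ estimates, and hence $O(n\Lambda)$ queries. Let $\lambda$ be the resulting weights, and let $x^+$ be a point $y_t$ with the least value of $\varphi_t(y_t)$.

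We next build a certificate $\ell^+$. For heavy $i$, set $\ell_i^+=\sum_t\lambda_t\tau_{i,y_t}$. For each light $i$, independently draw $t(i)\sim\lambda$ and set $\ell_i^+=\tau_{i,y_{t(i)}}$. This costs at most $n$ further queries. The average $L^+$ has conditional mean $\sum_t\lambda_tT_{y_t}$. By (3) and (4), it is within $\zeta/\beta$ of this mean on $E$ with high probability.

Define $q(y)=\beta(L^+(y)-L(y))+\frac12|y-\hat z|^2$. Since $\ell^+$ is a certificate, $q\le\Phi$ everywhere. In the other direction, (5) and Lemma 3 give
$$\min_Eq\ \ge\ \min_E\sum_t\lambda_t\varphi_t-2\zeta\ \ge\ \min_t\varphi_t(y_t)-3\zeta\ \ge\ \Phi(x^+)-4\zeta.\tag{6}$$
We claim that $(\beta,x^+,\ell^+)$ is $\rho$-centered. Its second condition follows directly:
$$\beta\big(F(x^+)-L^+(x^+)\big)=\Phi(x^+)-q(x^+)\le4\zeta\le\rho^2 .$$

For the first condition, note that the old point satisfies $|x-\hat z|\le7\rho$. Thus $x\in E$ and $\Phi(x)\le61\rho^2$. Using $F\ge L$ and (6),
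$$\tfrac12|x^+-\hat z|^2\le\Phi(x^+)\le\Phi(x)+4\zeta\le72\rho^2,$$
so $|x^+-\hat z|\le12\rho$.

Put $\theta=-\beta\nabla(L^+-L)$ and $w=\hat z+\hat\Sigma\theta$. Up to an additive constant, $q(y)=\frac12|y-w|^2$. By (6), $x^+$ minimizes $q$ on $E$ to within $4\zeta$. Strong convexity places the exact minimizer on $E$ within distance $\sqrt{8\zeta}\le3\rho^2$ of $x^+$. For small $\rho$, this minimizer is interior to $E$, so it equals $w$. Therefore
$$|x^+-w|\le3\rho^2,\qquad\|\hat\Sigma^{1/2}\theta\|=|w-\hat z|\le13\rho .$$

The measure of the new triple is $\mu^+\propto e^{\langle\theta,\cdot\rangle}\mu$. Its mean $z^+$ satisfies
$$x^+-z^+=(x^+-w)+(\hat z-z)+(\hat\Sigma-\Sigma)\theta-(z^+-z-\Sigma\theta).$$
By (2) and Lemma 4, each term on the right has $\mu$-norm at most $C\rho^2$, with $C$ independent of $\rho$. Hence $\|x^+-z^+\|_{\mu^+}\le8C\rho^2\le\rho$, which proves the claim.

**Part 5: Ending the phase.** Let $(\beta,x,\ell)$ be the final $\rho$-centered triple. By (F3),
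$$\beta F(x)\le\beta L(x)+\rho^2\le\beta L(z)+\rho\sqrt d+\rho^2\le\beta\min_WL+3d .$$
Since $\beta\ge12d/\gamma$, we have $F(x)\le\min_WL+\gamma/4$. As $x_0\in W$, this also gives $F(x)\le\operatorname{val}(\ell^0)+5\gamma/4$.

It remains to extend the lower bound from $W$ to $B$. Define
$$G=\frac1n\sum_{i\in S}f_i+\frac1n\sum_{i\notin S}\max\{\ell_i^0,\ell_i\}.$$
On $W$, we have $G\ge L\ge F(x)-\gamma/4$. On $B\setminus W$,
$$G\ge L^0+\frac1n\sum_{i\in S}h_i>\operatorname{val}(\ell^0)+4\gamma\ge F(x).$$
Thus $\min_BG\ge F(x)-\gamma/4$.

Apply Lemma 3 on $B$ to tangents of $G$, with tolerance $\gamma/4$. The tangent at $y$ is the average of $\tau_{i,y}$ for $i\in S$ and, for $i\notin S$, whichever of $\ell_i^0$ and $\ell_i$ is larger at $y$. Combining these components with the resulting weights gives a certificate of value at least $F(x)-\gamma/2$. This step costs $O(d\Lambda|S|)=O(n)$ queries.

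A phase repeats Parts 2–4 at most $O(\sqrt d\,\Lambda)$ times, and each repetition costs $O(n\Lambda)$ queries. Summing over $O(\Lambda)$ phases proves the theorem. ∎

The path followed in this proof is the central path of $F$ with the entropic barrier of $W$ [4]. Its relation to annealing is known [1, 15], as is the use of proximal steps to follow a path with a nonsmooth objective [27]. The additional point here is that one step, together with its certificate, costs only $O(\Lambda)$ passes over black-box losses.

### 3.3 Lower Bound

The hard instance consists of chains whose links must be found in order, with each link hidden among many identical losses. Chains of this kind appear in [7, 28]. To fit a chain of length $k$ into about $k^2$ dimensions, we add a *wall*, an idea due to Bubeck et al. [5]. We use the following explicit version.

Fix $m,R>0$. For an orthonormal set $U\subset\mathbb R^d$, define
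$$\omega_U(y)=\|y\|^2-\sum_{v\in U}\big(|\langle v,y\rangle|-m\big)_+^2,\qquad \Gamma_U(x)=\min\{t\ge1:\omega_U(x/t)\le R^2\}.$$

**Lemma 5.** *The function $\Gamma_U$ is convex and $(1/R)$-Lipschitz. For any $x$, the component of $y=x/\Gamma_U(x)$ orthogonal to $U$ has norm at most $R$. If $V\supseteq U$ is orthonormal and $|\langle v,y\rangle|<m$ for all $v\in V\setminus U$, then $\Gamma_V=\Gamma_U$ in a neighborhood of $x$.*

**Theorem 3.** *If $d\le n$, then*
$$\mathcal C(n,d,\epsilon)\ge\frac c{\sqrt{\log 2n}}\,\min\Big\{\epsilon^{-2},\ n+(nd)^{1/3}\epsilon^{-2/3},\ n\sqrt d\Big\}.$$

*Proof.* Let $d'=d/(C_0\log2n)$ for a large constant $C_0$. We first show that more than $nk/200$ queries are needed whenever positive integers $M$ and $k$ satisfy
$$Mk^2\le d'/2\qquad\text{and}\qquad\epsilon<\frac1{8n}\sqrt{M/k}.\tag{7}$$

**Part 1: The instance.** Draw a uniformly random orthonormal family $V=\{v_{b,j}:b\le M,\ j\le k\}$. Set
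$$\alpha=\frac1{\sqrt{Mk}},\qquad m=\frac\alpha{8k},\qquad R^2=2m\alpha Mk=\frac1{4k},$$
so that $m/R=1/(4k\sqrt M)$. The *links* of chain $b$ are the affine functions
$$A_{b,1}(x)=\tfrac12\big(\alpha-\langle v_{b,1},x\rangle\big),\qquad A_{b,j}(x)=\tfrac12\langle v_{b,j-1}-v_{b,j},x\rangle\quad(2\le j\le k).$$

Give each chain its own group of $n_0=\lfloor n/M\rfloor$ indices. By (7), $n_0\ge2k$. Assign the links of each chain to distinct uniformly random indices in its group, independently across groups and independently of $V$. An index that carries the link $A_{b,j}$ has loss $\max\{m\Gamma_V,A_{b,j}\}$. Every other index has loss $m\Gamma_V$.

These losses are convex and 1-Lipschitz. The oracle returns the subgradient of least norm, which depends only on the loss near the query point.

The point $x^*=\alpha\sum_{v\in V}v$ has norm 1, and all links vanish there. Since $t^2-(|t|-m)_+^2\le2m|t|$, we have $\omega_V(x^*)\le R^2$. Thus $\Gamma_V(x^*)=1$ and $F^*\le m$.

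**Part 2: An ideal interaction.** Fix the random seed of an algorithm that makes $q\le nk/200$ queries. We run it against an ideal oracle that maintains a set $U$ of revealed vectors, initially empty. The *frontier* of chain $b$ is the first link $A_{b,j}$ with $v_{b,j}\notin U$.

Consider a query $(i,x)$. If $i$ carries a frontier link $A_{b,j}$, we call the query a *hit* and add $v_{b,j}$ to $U$. After this update, the oracle answers according to $\max\{m\Gamma_U,A_{b,j}\}$ if $i$ carries a link with $v_{b,j}\in U$. Otherwise it answers according to $m\Gamma_U$.

Conditional on the ideal history, including the hits and the revealed vectors, each unrevealed vector is uniform on the unit sphere of $U^\perp$. This subspace has dimension at least $d/2$. Lemma 5 and concentration on the sphere show that, for each query point $x$ and each $v\in V\setminus U$,
$$|\langle v,x\rangle|<m\,\Gamma_U(x)\tag{8}$$
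fails with probability at most $2\exp(-d/(64Mk^2))$. The same holds for the output point. There are at most $(q+1)Mk\le n^3$ such events. For large $C_0$, all instances of (8) therefore hold with probability at least $0.9$.

Suppose that they do. Then $\Gamma_V=\Gamma_U$ near each query point, by Lemma 5. A link beyond the frontier involves only unrevealed vectors, so it is strictly smaller than $m\Gamma_V$ there. Thus each ideal answer equals the true answer. By induction, the ideal and true interactions coincide.

**Part 3: Counting hits.** We continue in the ideal interaction. Conditional on the history, the carrier of a frontier link is uniform among those indices of its group that carry no earlier link and have not been queried since this link became the frontier.

Call a query to a group *early* if that group has received fewer than $n_0/4$ queries since its last hit, or since the start if it has had no hit. An early query to an unfinished chain faces at least $n_0-k-n_0/4\ge n_0/4$ candidates. It is therefore a hit with probability at most $4/n_0$. Every other hit is preceded by at least $n_0/4$ unsuccessful queries, and these sets of queries are disjoint.

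The expected number of hits is consequently at most $8q/n_0$. Since $n\le2n_0M$, this is at most $0.08Mk$. By Markov's inequality, with probability at least $0.84$ there are at least $M/2$ chains whose last vector $v_{b,k}$ is never revealed.

**Part 4: The error of the output.** The events in Parts 2 and 3 both hold with probability at least $0.74$. Suppose that they do, let $x$ be the output, and write $m\Gamma_V(x)=m+s$ with $s\ge0$. For an unfinished chain $b$, telescoping and (8) give
$$\sum_{j=1}^k\big(A_{b,j}(x)-m-s\big)=\frac{\alpha-\langle v_{b,k},x\rangle}2-k(m+s)\ge\frac\alpha2-2k(m+s)=\frac\alpha4-2ks .$$
Since $Mk\le n$, it follows that
$$F(x)-m=s+\frac1n\sum_{b,j}\big(A_{b,j}(x)-m-s\big)_+\ge s+\frac M{2n}\Big(\frac\alpha4-2ks\Big)_+\ge\frac{M\alpha}{8n}>\epsilon .$$
Averaging over the seed shows that the algorithm fails with probability greater than $1/3$ on some instance.

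**Part 5: Choosing the parameters.** Let
$$u=\min\Big\{\sqrt{d'},\ \big(d'/(n\epsilon)^2\big)^{1/3}\Big\}.$$
If $u\ge7$, take $k=\lfloor u/7\rfloor$ and $M=\lceil81kn^2\epsilon^2\rceil$. Either $M=1$ or $M\le162kn^2\epsilon^2$, and (7) holds in both cases. Hence $\mathcal C=\Omega(nu)$.

For $u<7$, we use the standard bound $\mathcal C=\Omega(\min\{n,\epsilon^{-2}\})$. To see it, let $f_i(x)=\sigma_ix_1$, where the $\sigma_i$ are independent signs with common mean $+\eta$ or $-\eta$, and $\eta=10\max\{\epsilon,n^{-1/2}\}$. With probability at least $0.9$, their average has the sign of the mean and magnitude greater than $\epsilon$. A successful optimizer thus identifies the sign with probability at least $0.6$. By Pinsker's inequality, this takes $\Omega(\eta^{-2})$ queries. If $\eta>\frac12$, the claimed bound is a constant and follows because at least one query is needed.

In all cases, $\mathcal C=\Omega(\min\{\epsilon^{-2},n(1+u)\})$. Substituting the value of $d'$ proves the theorem. ∎

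## 4 Discussion

### 4.1 Theoretical Contributions

The table collects the results for $d\le n$, omitting powers of $\Lambda$. The upper bounds that involve $n\sqrt d$ assume $n\ge(d\Lambda)^C$.

| Accuracy | Previous upper bound | Upper bound | Lower bound |
|---|---|---|---|
| $\epsilon\ge n^{-1/2}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| $\sqrt d/n\le\epsilon\le n^{-1/2}$ | $\min\{\epsilon^{-2},nd\}$ | $n$ | $n$ |
| $d^{-1/4}/n\le\epsilon\le\sqrt d/n$ | $\min\{\epsilon^{-2},nd\}$ | $\sqrt d\,\min\{\epsilon^{-1},n\}$ | $(nd)^{1/3}\epsilon^{-2/3}$ |
| $\epsilon\le d^{-1/4}/n$ | $nd$ | $n\sqrt d$ | $n\sqrt d$ |

**The number of passes at high accuracy.** Minimizing a single nonsmooth function takes order $d$ subgradients. Theorems 2 and 3 show that a long sum takes only $\tilde\Theta(\sqrt d)$ subgradients per term. The $\tilde O(\sqrt d)$ iteration count of Lee and Sidford for explicit linear programs [18] therefore has a counterpart for arbitrary black-box convex losses. In the black-box model, the exponent $1/2$ is optimal.

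**Variance reduction without smoothness.** Keeping one lower model for each loss is familiar from dual coordinate ascent [26] and incremental majorization-minimization [17], and it goes back to cutting-plane models [16]. Theorem 1 shows that subgradients alone can improve such models quickly. For example, when $d=\sqrt n$ and $\epsilon=n^{-3/4}$, both classical methods use order $n^{3/2}$ queries, while Theorem 1 uses $\tilde O(n)$.

**The limit of a nearly linear budget.** Theorem 1 reaches accuracy $\sqrt d/n$ in polylogarithmically many passes. By Theorem 3, improving this accuracy by a factor $\kappa\ge1$ requires $\tilde\Omega(\min\{\kappa^{2/3},\sqrt d\})$ passes.

### 4.2 Practical Concerns

**Computation.** Our bounds count queries only. The algorithms store an affine function for every loss and solve auxiliary convex problems. We use exact Steiner points and centers of gravity, and we make no claim about running time.

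**Size of the sum.** The additive polynomial in Theorem 2 has a large degree, partly because it includes the cost of sampling from a convex body by membership tests [10, 20]. We have not optimized it. Theorem 1 has no such term and holds for all $n$ and $d$.

**Very small errors.** The factor $\Lambda^3$ contains $\log^3(1/\epsilon)$. The comparison with cutting planes is therefore most meaningful for inverse-polynomial $\epsilon$. Our bound gives no improvement when $\epsilon$ is exponentially small in $d$.

## 5 Conclusion

The sum structure of a nonsmooth convex objective is useful even when its terms can be accessed only through values and subgradients. Stored tangents express the optimality gap as an average of nonnegative terms, and random queries can locate the large ones. This yields the optimal accuracy for a nearly linear number of queries and, for long sums, the optimal number of passes at high accuracy.

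Two questions are left open. The first is the complexity when $d^{-1/4}<n\epsilon<d^{1/2}$, where our bounds differ by up to $d^{1/6}$, apart from logarithmic factors. The second is how large $n$ must be for $\tilde O(\sqrt d)$ passes to suffice. The lower bound for a single function shows that $n$ must be at least about $\sqrt d$, while our proof needs a much larger polynomial.
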